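# Bias Correction with Dependence and Heterogeneous Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed effects estimators in a panel with $G$ units and $T$ periods have a bias of order $1/T$, which is routinely estimated and removed. This paper shows that removal is impossible in general when moment conditions hold only on average over time, and finds the best substitute. The model has one-way effects, smooth bounded moment functions, weak dependence, and $G$ at most polynomial in $T$. The data confine the bias to a range whose endpoints are eigenvalue truncations. Subtracting *half* of the usual correction, and adjusting the critical value for the remaining bias, gives an asymptotically uniformly valid confidence interval. At panels of independent, stationary, geometrically mixing hidden Markov units with nondegenerate score variance, no valid interval is shorter by a fixed multiple of $T^{-1}+(GT)^{-1/2}$ with probability tending to one. When $G\gg T$, valid intervals have length of order at least $1/T$ even in linear regression at i.i.d. data.

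## 1. Introduction

Suppose $X_{gt}$ is observed for units $g\le G$ and periods $t\le T$, and let $n=GT$. A common parameter $\theta$ and unit effects $\gamma_g$ are defined by

$$
\sum_t E\,u(X_{gt},\theta,\gamma_g)=0\quad\text{for each }g,\qquad \sum_{g,t}E\,w(X_{gt},\theta,\gamma_g)=0. \tag{1}
$$

Only the sums vanish, so the individual terms have heterogeneous means. The target is a scalar $\beta=c'\theta$. Its fixed effects estimator satisfies

$$
\hat\beta-\beta\approx\bar\psi+\frac1n\sum_g\operatorname{tr}(H\Sigma_g).
$$

Here $\bar\psi$ is a centered average, $\Sigma_g$ is a covariance matrix of scores in unit $g$, and $H$ is a known indefinite matrix. The second term is the incidental parameter bias.

Yap (2026) shows that, under heterogeneous means, quadratic estimators cannot in general estimate such linear functions of a covariance matrix consistently. He bounds them from above by eigenvalue truncation (ET). For a standard error, an upper bound is enough. With unit effects, the same unidentified covariance also determines where the confidence interval should be centered.

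Model (1) arises when inference conditions on aggregate shocks that the specification omits, as in Yap's asset pricing application. It also arises when coefficients vary over time, or when effects are averaged over a fixed population at each of many sites.

There are three results.

The first concerns identification (Theorem 1). A broad class of stationary panel laws can be written *exactly* as mixtures of weakly dependent laws with heterogeneous means. Two such representations give parameter values about $2B_n$ apart, where

$$
B_n=\frac1{2n}\sum_g\big\|\Sigma_g^{1/2}H\Sigma_g^{1/2}\big\|_*
$$

and $\|\cdot\|_*$ is the sum of absolute eigenvalues. This gap is typically of order $1/T$, even in models whose classical bias is zero. It constrains every estimator, including analytical, jackknife and bootstrap corrections.

The second is a closed-form interval that is asymptotically uniformly valid (Theorem 2). It needs smooth bounded moment functions, strong identification and weak dependence. It allows any polynomial growth of $G$ in $T$, and needs no knowledge of which units are dependent.

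The third is optimality, including the constant (Theorem 3). At the stationary hidden Markov panels of Definition 1, no valid interval is shorter by a fixed multiple of $T^{-1}+n^{-1/2}$ with probability tending to one. The comparison is with all intervals, not only those built from quadratic forms.

**Related literature.** The closest work falls into three groups.

One is conservative variance estimation, including Abadie et al. (2020), Harshaw, Middleton and Sävje (2021), and Yap (2026). Gao and Ding (2023) use the positive part of a kernel matrix in network experiments. In that work, the unidentified covariance affects the standard error.

Another is the incidental parameter problem (Neyman and Scott, 1948; Nickell, 1981). Large-$T$ corrections are developed by Hahn and Newey (2004), Hahn and Kuersteiner (2011), Fernández-Val and Lee (2013), and Dhaene and Jochmans (2015). See Fernández-Val and Weidner (2018) for a review and Higgins (2026) for recent work. Galvao and Kato (2014) allow misspecification under stationarity. The form of the expansion below is standard there. Correct specification and stationarity each make the unit score mean zero in every period, and that is the restriction dropped here.

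The last group supplies ideas. Folded normal critical values come from Donoho (1994) and Armstrong and Kolesár (2018). Armstrong, Weidner and Zeleneev (2022) bound the bias caused by weak panel factors. Revealing an eigenspace of a Gaussian vector to maximize a quadratic function of its conditional mean is the persuasion solution of Tamura (2018). Garg et al. (2023) find a related obstruction in property testing: with one draw from each of many different distributions, their average cannot be tested for uniformity from a sublinear sample.

## 2. Framework and Quadratic Representation

### 2.1 Statistical model and parameter

Let $T\to\infty$ with $1\le G\le T^{\bar c}$ for a fixed $\bar c$. The observations $X_i$, $i=(g,t)$, lie in a standard Borel space and have joint law $P$. The parameter sets $\Theta\subset\mathbb R^p$ and $\Gamma\subset\mathbb R^q$ are compact boxes with nonempty interior.

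The measurable function $m=(u',w')'$, with $u\in\mathbb R^q$ and $w\in\mathbb R^p$, is fixed. It is three times continuously differentiable in $(\theta,\gamma)$ near $\Theta\times\Gamma$. The function and these derivatives are bounded uniformly in $x$. Write

$$
m_g^P(\theta,\gamma)=(u_g',w_g')'=T^{-1}\sum_tE_P\,m(X_{gt},\theta,\gamma).
$$

A function $F$ on a box has a *$K$-regular zero* at $x_0$ if $F(x_0)=0$, the point $x_0$ is at least $1/K$ from the boundary, and $\|F(x)\|\ge\|x-x_0\|/K$ on the box.

**Assumption 1 (Identification).** For each $g$ and $\theta$, the function $u_g(\theta,\cdot)$ has a $K$-regular zero $\gamma_g^P(\theta)$. The function $F^P(\theta)=G^{-1}\sum_gw_g(\theta,\gamma_g^P(\theta))$ has a $K$-regular zero $\theta(P)$.

Let $\kappa(i_1,\dots,i_k)$ be the supremum of the absolute joint cumulant of $f_1(X_{i_1}),\dots,f_k(X_{i_k})$ over measurable functions with $|f_j|\le1$.

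**Assumption 2 (Weak dependence).** For every $k\ge2$,

$$
\max_{i_1}\sum_{i_2,\dots,i_k}\kappa(i_1,\dots,i_k)\le K_k,\qquad\text{and}\qquad \max_i\sum_j|t(i)-t(j)|\,\kappa(i,j)\le K .
$$

This covers geometric mixing over time, together with dependence within unobserved groups of units of bounded size. Strong common shocks must be conditioned on, and they then enter the means.

The model $\mathcal P_n(\mathbf K)$ consists of the laws satisfying both assumptions with $\mathbf K=(K,K_2,K_3,\dots)$. The parameter is $\beta(P)=c'\theta(P)$. Fix $\alpha\in(0,1/2)$. A confidence interval $\mathcal I_n$ is *valid* if, for every $\mathbf K$,

$$
\liminf_{T\to\infty}\ \inf_{P\in\mathcal P_n(\mathbf K)}P\{\beta(P)\in\mathcal I_n\}\ge1-\alpha .
$$

### 2.2 The bias as a variance target

Evaluate derivatives at $\theta=\theta(P)$ and $\gamma_g=\gamma_g^P(\theta)$, and set

$$
A_g=\partial_\gamma u_g,\qquad D_g=(\partial_\gamma w_g)A_g^{-1},\qquad J=G^{-1}\sum_g(\partial_\theta w_g-D_g\partial_\theta u_g).
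$$

The orthogonalized score is $s_{gt}(\gamma)=w(X_{gt},\theta,\gamma)-D_gu(X_{gt},\theta,\gamma)$. Let $\psi_{gt}(\gamma)=-c'J^{-1}s_{gt}(\gamma)$, $\psi_{gt}=\psi_{gt}(\gamma_g)$ and $R_g=T^{-1}\sum_tE\nabla^2\psi_{gt}(\gamma_g)$. Define

$$
\xi_{gt}=-A_g^{-1}u(X_{gt},\theta,\gamma_g),\qquad \eta_{gt}=\nabla\psi_{gt}(\gamma_g)+\tfrac12R_g\xi_{gt},
$$

$$
Y_{gt}=\begin{pmatrix}\xi_{gt}\\ \eta_{gt}\end{pmatrix},\qquad H=\frac12\begin{pmatrix}0&I_q\\ I_q&0\end{pmatrix}.
$$

Let $\bar\psi$ be the average of $\psi_{gt}$ over all cells, and $\bar Y_g$ the average of $Y_{gt}$ over time. Both have mean zero by construction. The individual means $\mu_{gt}=EY_{gt}$ need not vanish. Set

$$
\sigma(P)^2=\operatorname{Var}(\bar\psi),\qquad\Sigma_g=T\operatorname{Var}(\bar Y_g),\qquad b(P)=\frac1n\sum_g\operatorname{tr}(H\Sigma_g),\qquad r_n=\frac1T+\frac1{\sqrt n}.
$$

A term is called *negligible* if it is $O_p(T^{-\epsilon}r_n)$ for some $\epsilon>0$. The estimator $\hat\beta=c'\hat\theta$ solves (1) with the expectations removed.

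**Proposition 1 (Quadratic representation).** Along any sequence of laws in $\mathcal P_n(\mathbf K)$, the sample equations have a unique solution with probability tending to one, and $\hat\beta-\beta(P)-\bar\psi-b(P)$ is negligible.

Heterogeneous means will leave only an upper bound $\Psi$ on each $\Sigma_g$. For $\Psi\succeq0$, let $\tau^+(\Psi)$ and $-\tau^-(\Psi)$ be the sums of the positive and of the negative eigenvalues of $\Psi^{1/2}H\Psi^{1/2}$.

**Lemma 1 (Eigenvalue truncation).** The range of $\operatorname{tr}(H\Sigma)$ over $0\preceq\Sigma\preceq\Psi$ is $[-\tau^-(\Psi),\tau^+(\Psi)]$. If $0\preceq\Sigma\preceq\Psi+eI$ with $e\ge0$, then $\operatorname{tr}(H\Sigma)$ is within $q(2\sqrt{e\|\Sigma\|}+e)$ of this range.

## 3. Impossibility and Conservativeness

### 3.1 When bias correction is impossible

The mechanism can be seen without any dependence.

**Example 1 (Linear regression with coin flips).** Regress $y_{gt}$ on $x_{gt}$ and unit dummies. The population slope is

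$$
\beta(P)=\frac{n^{-1}\sum_{g,t}Ex_{gt}y_{gt}-G^{-1}\sum_gE\bar x_g\,E\bar y_g}{n^{-1}\sum_{g,t}Ex_{gt}^2-G^{-1}\sum_g(E\bar x_g)^2}.
$$

Let all $x_{gt}$ and $y_{gt}$ be independent fair signs, and put $k_\pm=(4G)^{-1}\sum_g(\bar x_g\pm\bar y_g)^2$.

Conditional on all the sums $x_{gt}+y_{gt}$, the cells are independent and the products $x_{gt}y_{gt}$ are known. Both variables have conditional mean $(x_{gt}+y_{gt})/2$. The slope of this conditional law is therefore $(\overline{xy}-k_+)/(1-k_+)$. Conditional on the differences instead, the slope is $(\overline{xy}+k_-)/(1-k_-)$.

For fixed $T$ and $G\to\infty$, the two slopes tend to $-1/(2T-1)$ and $1/(2T-1)$. The data are the same in both descriptions, so no procedure can choose between them.

The general result is stated at the following laws, under which the usual correction works.

**Definition 1 (Reference sequence).** Laws $P_n\in\mathcal P_n(\mathbf K)$ form a reference sequence if:

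1. the units are independent;
2. for each $g$, $X_{gt}$ is a time-invariant function of the state $V_{gt}$ of a stationary Markov chain on a standard Borel space, with absolute regularity coefficients $\varrho(k)\le Ke^{-k/K}$;
3. $n\sigma(P_n)^2\ge1/K$.

The chains may differ across units and need not be observed. At a reference sequence, write $\beta_n=\beta(P_n)$, $\sigma_n=\sigma(P_n)$, and

$$
\tau_n^\pm=\frac1n\sum_g\tau^\pm(\Sigma_g),\qquad\beta_n^\pm=\beta_n\pm\tau_n^\pm,\qquad B_n=\frac{\tau_n^++\tau_n^-}2 .
$$

The classical bias is $b(P_n)=\tau_n^+-\tau_n^-$. Positive and negative eigenvalues cancel in the bias, but they add in $B_n$.

Call an estimator $\tilde\beta$ *asymptotically median unbiased* if $\liminf_T\inf_{P\in\mathcal P_n(\mathbf K)}P\{\pm(\tilde\beta-\beta(P))\ge0\}\ge1/2$ for both signs and every $\mathbf K$.

**Theorem 1 (Impossibility of bias correction).** Let $(P_n)$ be a reference sequence.

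(a) For every $\delta>0$ there are constants $\mathbf K'$ and random laws $Q_n^+$ and $Q_n^-$, each with mixture $EQ_n^\pm=P_n$, such that for large $T$

$$
\Pr\big\{Q_n^\pm\in\mathcal P_n(\mathbf K'),\ |\beta(Q_n^\pm)-\beta_n^\pm|\le\delta r_n\big\}\ge1-\delta .
$$

If $G/T\to\infty$, the units can be taken independent under $Q_n^\pm$.

(b) Suppose $\liminf TB_n>0$ and $\liminf G/T>0$. Then no asymptotically median unbiased estimator has a centered normal limit for $\sqrt n(\tilde\beta-\beta_n)$ under $P_n$.

(c) Suppose $\liminf TB_n>0$ and $G/T\to\infty$. Then, for some $\mathbf K'$, no estimator has error $o_p(1/T)$ uniformly over the laws in $\mathcal P_n(\mathbf K')$ with independent units.

### 3.2 A conservative interval

Let $W$ be the $T\times T$ Bartlett matrix, $W_{tt'}=(1-|t-t'|/M)_+$, with $M=\lceil T^{1/3}\rceil$. It is positive semidefinite (Newey and West, 1987), and its row sums are at most $M$. Let $\hat\psi_{gt}$ and $\hat Y_{gt}$ be the sample versions of the scores, with parameters estimated and expectations removed. Define

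$$
\hat\Psi_g=\frac1T\sum_{t,t'}W_{tt'}\hat Y_{gt}\hat Y_{gt'}',\qquad \hat\sigma^2=\frac1{n^2}\sum_{t,t'}W_{tt'}\Big(\sum_g\hat\psi_{gt}\Big)\Big(\sum_g\hat\psi_{gt'}\Big),
$$

$$
\hat b=\frac1n\sum_g\operatorname{tr}(H\hat\Psi_g),\qquad\hat B=\frac1{2n}\sum_g\{\tau^+(\hat\Psi_g)+\tau^-(\hat\Psi_g)\}.
$$

Here $\hat b$ is the usual analytical bias estimate, and $\hat\sigma$ is the Driscoll and Kraay (1998) standard error. The only new quantity is $\hat B$.

Let $\chi(B,\sigma)$ be the $1-\alpha$ quantile of $|B+\sigma Z|$ for $Z\sim N(0,1)$. The *ET interval* is

$$
\mathcal I_n^{\mathrm{ET}}=\Big[\hat\beta-\tfrac12\hat b\ \pm\ \Big(\chi(\hat B,\hat\sigma)+\frac{r_n}{\log T}\Big)\Big]. \tag{2}
$$

If a sample quantity is undefined, the interval is $\mathbb R$. The margin $r_n/\log T$ absorbs higher-order errors when the variance is degenerate or $G\gg T$.

**Theorem 2 (Validity).** The ET interval is valid.

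**Remark 1 (When the full correction works).** By Proposition 1 and Lemma 4(a) below, up to a negligible term,

$$
\hat\beta-\hat b-\beta(P)=\bar\psi-\frac1{nT}\sum_g\sum_{t,t'}W_{tt'}\,(E\xi_{gt})'(E\eta_{gt'}).
$$

The last term vanishes if, in each unit, one of the two mean sequences is zero. Correct specification or stationarity gives $E\xi_{gt}=0$, so Theorem 1 does not conflict with the classical results.

## 4. Optimal Conservative Inference

Write $|\mathcal I|$ for the length of an interval.

**Theorem 3 (Optimality).** Let $(P_n)$ be a reference sequence.

(a) Under $P_n$, $|\mathcal I_n^{\mathrm{ET}}|=2\chi(B_n,\sigma_n)+o_p(r_n)$.

(b) For every valid interval $\mathcal I_n$ and every $\epsilon>0$,

$$
\limsup_{T\to\infty}P_n\{|\mathcal I_n|\le2\chi(B_n,\sigma_n)-\epsilon r_n\}<1 .
$$

(c) For every valid interval $\mathcal I_n$ and every $\epsilon>0$,

$$
\liminf_{T\to\infty}P_n\{|\mathcal I_n|\ge2B_n-\epsilon r_n\}\ge1-2\alpha .
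$$

If $\liminf TB_n>0$ or $G=O(T)$, then $\chi(B_n,\sigma_n)\asymp r_n$, so the theorem gives the optimal length up to a factor $1+o(1)$. When $\liminf TB_n>0$, there are three regimes.

- If $G\ll T$, the optimal length is that of the Wald interval.
- If $G\asymp T$, heterogeneous means cost a constant factor greater than one.
- If $G\gg T$, the optimal length is $2B_n\{1+o(1)\}$. Additional units do not reduce its order.

**Remark 2 (What the lower bound uses).** The proof needs validity only at laws made of independent rectangles of cells of bounded size. The bound holds at each reference sequence, with no Gaussian assumption on the data. Gaussianity appears in block sums, and the construction turns selected components of those sums into means.

## 5. Examples and Optimal Corrections

### 5.1 Scalar effects

For $q=1$, the eigenvalues of $H\Psi$ are $\frac12(\Psi_{12}\pm\sqrt{\Psi_{11}\Psi_{22}})$. Hence

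$$
\hat b=\frac1n\sum_g\hat\Psi_{g,12},\qquad\hat B=\frac1{2n}\sum_g\sqrt{\hat\Psi_{g,11}\hat\Psi_{g,22}}.
$$

This covers logit and probit with bounded regressors. An average partial effect is covered by appending its defining equation to $w$.

### 5.2 Static linear regression

Take $u=y-x\beta-\gamma$ and $w=xu$. Then $\xi_{gt}$ is the regression error and $\eta_{gt}=-(x_{gt}-E\bar x_g)/\sigma_x^2$, where $\sigma_x^2$ is the denominator in Example 1.

Suppose regressors and errors are bounded, i.i.d. and mutually independent, with error variance $\sigma_e^2>0$. Then

$$
b(P_n)=0,\qquad B_n=\frac{\sigma_e}{2T\sigma_x},\qquad\frac{B_n}{\sigma_n}=\frac12\sqrt{G/T}.
$$

The table evaluates the limiting formulas at $\alpha=0.05$. Its last row is the probability that the Wald interval $\hat\beta\pm1.96\,\sigma_n$ contains $\beta_n^+$.

| $G/T$ | 1/4 | 1 | 4 | 16 | 100 |
|---|---|---|---|---|---|
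| Optimal length relative to Wald | 1.03 | 1.11 | 1.35 | 1.86 | 3.39 |
| Wald coverage of $\beta_n^+$ | 0.94 | 0.92 | 0.83 | 0.48 | 0.00 |

### 5.3 Dynamic panels

Let $x_{gt}=y_{g,t-1}$ in a stationary, geometrically mixing autoregression with coefficient $\beta$ and bounded i.i.d. innovations. To first order, $b(P_n)=-(1+\beta)/T$, which is Nickell's bias, and $B_n=(1+\beta)/(2T)$. The values that the data cannot exclude run from the uncorrected estimate to the fully corrected one. The ET interval is centered halfway between them.

### 5.4 Dispersion of unit averages

Let $\gamma_g=E\bar y_g$, for instance an asset's average abnormal return, and let $\beta$ be the cross-sectional variance of the $\gamma_g$. Then $\xi_{gt}=\eta_{gt}=y_{gt}-\gamma_g$, so $B_n=b(P_n)/2$. The familiar estimate that subtracts the average squared standard error is the lower end of the range. The raw variance of the $\bar y_g$ is the upper end.

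## 6. Conclusion

With many unit effects, the failure to identify a variance becomes a failure to identify the parameter, at order $1/T$. Eigenvalue truncation gives the exact extent of that failure and an optimal interval.

The results have three limits. Time effects are not estimated. Strong unconditioned dependence, as in Yap's running example, is excluded. Optimality is proved only at reference sequences; at laws with large or persistent mean variation, (2) remains valid but may be improvable.

## Appendix A. Supplementary Results

Constants $C$ and $O(\cdot)$ bounds depend only on $m$, the boxes, $c$, $\bar c$, $\mathbf K$ and the order of any moment or cumulant, unless stated otherwise.

Fix $P\in\mathcal P_n(\mathbf K)$ and define all scores at $P$. For another law $Q$, let

$$
d(Q)=\max_g\|m_g^Q-m_g^P\|_{C^2(\Theta\times\Gamma)},\qquad\lambda(Q)=\Big\|n^{-1}\sum_{g,t}E_Qs_{gt}(\gamma_g)\Big\|\le Cd(Q).
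$$

The estimator is the parameter of the point mass at the data. Write $\hat d$ and $\hat\lambda$ for that choice of $Q$.

**Lemma 2 (Moments).** Let $f_i$ and $\tilde f_i$ be uniformly bounded, centered functions of $X_i$.

(a) For $k\ge2$, the $k$th cumulant of $\sum_{i\in I}f_i$ is $O(|I|)$.

(b) $\operatorname{Var}(\sum_ia_if_i)\le C\sum_ia_i^2$ and $\operatorname{Var}(\sum_{i,j}a_{ij}f_i\tilde f_j)\le C\sum_{i,j}a_{ij}^2$.

(c) $E\hat d=O(T^{-2/5})$ and $E\hat\lambda=O(n^{-1/2})$.

**Lemma 3 (Perturbation).** There is $d_0>0$ such that every law $Q$ with $d=d(Q)\le d_0$ satisfies Assumption 1 with constant $2K$. Moreover, with $\lambda=\lambda(Q)$,

$$
\theta(Q)=\theta(P)+O(d^2+\lambda),\qquad\gamma_g^Q(\theta(Q))=\gamma_g+E_Q\bar\xi_g+O(d^2+\lambda),
$$

$$
\beta(Q)-\beta(P)=E_Q\bar\psi+\frac1G\sum_g(E_Q\bar Y_g)'H(E_Q\bar Y_g)+O(d^3+d\lambda). \tag{3}
$$

**Lemma 4 (Kernel estimators).** Let $\Psi_g=\Sigma_g+T^{-1}\sum_{t,t'}W_{tt'}\mu_{gt}\mu_{gt'}'$, so that $\Psi_g\succeq\Sigma_g$. Along any sequence in $\mathcal P_n(\mathbf K)$:

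(a) $G^{-1}\sum_g\|\hat\Psi_g-\Psi_g\|=O_p(T^{-1/15})$.

(b) $(\sigma(P)-\hat\sigma)_+$ is negligible. If $\sum_gE\psi_{gt}=0$ for every $t$, then $\hat\sigma-\sigma(P)$ is negligible.

**Lemma 5 (Critical value).** Let $\varphi$, $\Phi$ and $z_a$ be the standard normal density, distribution function and $a$-quantile.

(a) On $[0,\infty)^2$, $\chi$ is Lipschitz and nondecreasing in each argument, and $B+z_{1-\alpha}\sigma\le\chi(B,\sigma)\le B+z_{1-\alpha/2}\sigma$.

(b) Let $\sigma>0$ and $0<\epsilon<z_{1-\alpha}$. Consider $\pm B+\sigma Z$ with a fair sign independent of $Z$. Any fixed interval of half-length at most $\chi(B,\sigma)-\epsilon\sigma$ misses this variable with probability at least $\alpha+\epsilon\varphi(z_{1-\alpha/2})$.

The next result drives the lower bounds. Write $Z_n=\bar\psi/\sigma_n$. At a reference sequence, $Z_n$ converges in law to $N(0,1)$ by Lemma 2(a).

**Proposition 2 (Tilted mixtures).** Fix a reference sequence, a sign, $h\in\mathbb R$ and $\delta>0$. There are constants $\mathbf K'$ with the following property. For large $T$, an extension of the probability space of $X\sim P_n$ carries a $\sigma$-field $\mathcal C$ and a variable $\mathcal L>0$ with $E[\mathcal L\mid\mathcal C]=1$. The random law $Q(\cdot)=E[\mathcal L\,1\{X\in\cdot\}\mid\mathcal C]$ satisfies, with probability at least $1-\delta$,

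$$
Q\in\mathcal P_n(\mathbf K'),\qquad|\beta(Q)-\beta_n^\pm-h\sigma_n|\le\delta r_n,\qquad|\log\mathcal L-hZ_n+h^2/2|\le\delta . \tag{4}
$$

If $h=0$, then $\mathcal L=1$. If also $G/T\to\infty$, the units can be taken independent under $Q$.

## Appendix B. Proofs

### B.1 Proofs of theorems

**Proof of Theorem 1.** Part (a) is Proposition 2 with $h=0$.

For (b), there is $\epsilon>0$ with $B_n\ge2\epsilon r_n$ eventually. Along a subsequence one of $\tau_n^\pm$, say $\tau_n^+$, is at least $B_n$. For $\delta\le\epsilon$, part (a) and median unbiasedness give

$$
P_n\{\tilde\beta\ge\beta_n+\epsilon r_n\}\ge(1-\delta)/2-o(1).
$$

Since $\delta$ is arbitrary and $r_n\ge n^{-1/2}$, a limit law of $\sqrt n(\tilde\beta-\beta_n)$ puts mass at least $1/2$ on $[\epsilon,\infty)$. No centered normal law does.

For (c), choose $\delta<1/4$ with $\delta r_n\le B_n/4$ eventually, and use (a) with independent units. Under $P_n$, an estimator with uniform error $o_p(1/T)$ would be within $B_n/2$ of $\beta_n^+$ with probability at least $3/4-o(1)$, and likewise for $\beta_n^-$. These events are disjoint. ∎

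**Proof of Theorem 2.** It suffices to consider an arbitrary sequence of laws $P\in\mathcal P_n(\mathbf K)$. Put $\sigma=\sigma(P)$ and $e_g=\|\hat\Psi_g-\Psi_g\|$, and define the nonrandom number

$$
a=b(P)-\frac1{2n}\sum_g\operatorname{tr}(H\Psi_g).
$$

By Lemma 4(a), $b(P)-\hat b/2-a$ is negligible. By Proposition 1, $\hat\beta-\hat b/2-\beta(P)$ therefore equals $\bar\psi+a$ up to a negligible term.

We have $0\preceq\Sigma_g\preceq\hat\Psi_g+e_gI$ and $\|\Sigma_g\|\le C$. The range in Lemma 1 has midpoint $\operatorname{tr}(H\Psi)/2$, so

$$
|b(P)-\hat b/2|\le\hat B+\frac Cn\sum_g(\sqrt{e_g}+e_g).
$$

The last term is negligible by Lemma 4(a) and Jensen's inequality. Lemmas 4(b) and 5(a) then give $\chi(\hat B,\hat\sigma)\ge\chi(|a|,\sigma)$ up to a negligible term. Negligible terms are $o_p(r_n/\log T)$, so the coverage probability is at least

$$
P\Big\{|\bar\psi+a|\le\chi(|a|,\sigma)+\frac{r_n}{2\log T}\Big\}-o(1). \tag{5}
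$$

Consider a subsequence on which $\sigma\ge n^{-1/2}/\log^2T$. The cumulants of $\bar\psi/\sigma$ of order $k\ge3$ are $O(n^{1-k/2}\log^{2k}T)\to0$. Its distribution function thus converges uniformly to $\Phi$, and (5) is at least $1-\alpha-o(1)$.

On a subsequence with smaller $\sigma$, Chebyshev's inequality gives $\bar\psi=o_p(r_n/\log T)$. Since $\chi(|a|,\sigma)\ge|a|$, (5) tends to one. ∎

**Proof of Theorem 3.** (a) Stationarity gives $\mu_{gt}=0$ and $\sum_gE\psi_{gt}=0$ for every $t$. In particular $\Psi_g=\Sigma_g$. Let $e_g=\|\hat\Psi_g-\Sigma_g\|$. Applying Lemma 1 to the matrices that attain $\tau^\pm(\hat\Psi_g)$ and $\tau^\pm(\Sigma_g)$ gives

$$
|\tau^\pm(\hat\Psi_g)-\tau^\pm(\Sigma_g)|\le C(\sqrt{e_g}+e_g).
$$

By Lemma 4, $\hat B-B_n$ and $\hat\sigma-\sigma_n$ are negligible. Lemma 5(a) completes this part.

For (b) and (c), let $\mathcal I_n'$ be $\mathcal I_n$ widened by $\epsilon r_n/4$ on each side, and set

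$$
\ell_n(h)=\tfrac12\sum_\pm1\{\beta_n^\pm+h\sigma_n\notin\mathcal I_n'\}.
$$

We first show that, for every $h$ and every $k>0$,

$$
\limsup_T E\big[1\{|Z_n|\le k\}\,e^{hZ_n-h^2/2}\,\ell_n(h)\big]\le\alpha . \tag{6}
$$

Fix a sign and apply Proposition 2 with $\delta\le\epsilon/4$. Conditioning on $\mathcal C$ and using validity,

$$
E\big[\mathcal L\,1\{Q\in\mathcal P_n(\mathbf K'),\ \beta(Q)\notin\mathcal I_n\}\big]\le\alpha+o(1).
$$

On the event (4), $e^{hZ_n-h^2/2}\le e^\delta\mathcal L$, and $\beta_n^\pm+h\sigma_n\notin\mathcal I_n'$ implies $\beta(Q)\notin\mathcal I_n$. The complement of that event contributes at most $\delta e^{|h|k}$. The left side of (6) is therefore at most $e^\delta\alpha+\delta e^{|h|k}$. Letting $\delta\to0$ proves (6).

(c) Take $h=0$ and let $k\to\infty$ in (6). Then $\mathcal I_n'$ contains both $\beta_n^+$ and $\beta_n^-$ with probability at least $1-2\alpha-o(1)$. These points are $2B_n$ apart.

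(b) Suppose the event in (b) has probability tending to one along a subsequence. On this event, $\mathcal I_n'$ has half-length at most $\chi(B_n,\sigma_n)-\epsilon r_n/4$. Since $\sigma_n\le Cr_n$, Lemma 5(b), applied to a translate of $\mathcal I_n'$, gives a fixed $\alpha'>\alpha$ such that

$$
\int\varphi(Z_n-h)\,\ell_n(h)\,dh\ge\alpha'
$$

on the event. If $|Z_n|\le k$, restricting the integral to $|h|\le k+j$ loses at most $2\Phi(-j)$. Fix $j$ with $\alpha'-2\Phi(-j)>\alpha$.

Now integrate (6) over $|h|\le k+j$, using $e^{hz-h^2/2}=\varphi(z-h)/\varphi(z)$. The integrand is bounded, so the reverse Fatou lemma gives

$$
2(k+j)\alpha\ \ge\ \{\alpha'-2\Phi(-j)\}\lim_TE\frac{1\{|Z_n|\le k\}}{\varphi(Z_n)}=2k\{\alpha'-2\Phi(-j)\}.
$$

This fails for large $k$. ∎

### B.2 Proofs of propositions

**Proof of Proposition 1.** Apply Lemma 3 to the point mass at the data. By Lemma 2(c), $\hat d\le d_0$ with probability tending to one, and the remainder in (3) is $O_p(T^{-6/5}+T^{-2/5}n^{-1/2})$.

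Since $E\bar Y_g=0$, the term $G^{-1}\sum_g\bar Y_g'H\bar Y_g$ has mean $b(P)$ and is a quadratic form in centered variables. It has $O(GT^2)$ coefficients of size $O(1/(GT^2))$. By Lemma 2(b), its standard deviation is $O(T^{-1/2}n^{-1/2})$. ∎

**Proof of Proposition 2.** Fix a large integer $L$. Below, $\varepsilon_L$ denotes positive numbers that may change from line to line, may depend on $h$, and tend to zero as $L\to\infty$. They do not depend on $g$ or $T$. Bounds hold for all sufficiently large $T$, given $L$.

Put $U_{gt}=(\psi_{gt}-E\psi_{gt},\,Y_{gt}')'$ and $\Omega_g=T\operatorname{Var}(\bar U_g)$. The process $U_{gt}$ is bounded, centered and stationary.

*Step 1: Coupling one block.* Let $S=L^{-1/2}\sum_{t=1}^LU_{gt}$. We construct a standard normal vector $z$, independent of the endpoint states $(V_{g0},V_{gL})$, such that

$$
E\|S-\Omega_g^{1/2}z\|^2\le\varepsilon_L^2 . \tag{7}
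$$

Let $S^\circ$ omit the first and last $l=\lfloor\sqrt L\rfloor$ terms of $S$. Then $E\|S-S^\circ\|^2\le Cl/L$. The law of $(V_{g0},S^\circ,V_{gL})$ is within $2\varrho(l)$ in total variation of the product of its three marginals. It is therefore within $3\varrho(l)$ of the law under which $S^\circ$ is independent of the pair of endpoints.

Berbee's (1979) lemma states that, after adding independent randomness, a variable has a copy that is independent of a second variable and differs from the original with probability equal to the total variation distance between their joint law and the product of their laws. It yields a copy $S^*$ of $S^\circ$, independent of the endpoints, with $E\|S^*-S^\circ\|^2\le CL\varrho(l)$.

By stationarity and mixing, $S^*$ has covariance $\Omega_g+O(L^{-1/2})$. By Lemma 2(a), its higher cumulants tend to zero uniformly as $L\to\infty$. Along any sequence with $L\to\infty$ and $\Omega_g$ convergent, $S^*$ therefore converges in law, with its second moments, to the corresponding normal vector. Since the $\Omega_g$ are bounded, the quadratic Wasserstein distance between $S^*$ and $N(0,\Omega_g)$ tends to zero uniformly. Drawing $z$ from an optimal coupling, given $S^*$ and fresh randomness, proves (7).

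*Step 2: Joining the blocks.* Split time into $k=\lfloor T/L\rfloor$ blocks and a remainder. Step 1 defines a conditional law of $z$ given the path of a block, including its endpoints. Use it to draw $z_{gj}$ for each unit and block, independently given the chains.

Let $\mathcal B$ be generated by the states $V_{g,jL}$, $0\le j\le k$, and by the states in the remainder. By the Markov property, the pairs consisting of a block path and its $z_{gj}$ are independent given $\mathcal B$. The conditional law of each pair depends only on its own endpoints. Hence the $z_{gj}$ are i.i.d. standard normal and independent of $\mathcal B$.

Let $S_{gj}$ be the normalized sum in block $j$. The errors $S_{gj}-\Omega_g^{1/2}z_{gj}$ are centered and satisfy (7). For $|j-j'|\ge2$, their covariance equals that of $E[S_{gj}\mid\mathcal B]$ and $E[S_{gj'}\mid\mathcal B]$, so its norm is at most $CL\varrho((|j-j'|-1)L)$. Adjacent blocks are handled by the Cauchy–Schwarz inequality. With $z_g=k^{-1/2}\sum_jz_{gj}$, we obtain

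$$
\sqrt T\,\bar U_g=\Omega_g^{1/2}z_g+e_g,\qquad E\|e_g\|^2\le\varepsilon_L^2 . \tag{8}
$$

The $e_g$ are centered and independent across units.

*Step 3: Choosing what to reveal.* Let $\omega_g'$ be the first row of $\Omega_g^{1/2}$, and let $\Lambda_g$ hold the remaining rows. Since $\Lambda_g\Lambda_g'=\Sigma_g$, the matrices $\Lambda_g'H\Lambda_g$ and $\Sigma_g^{1/2}H\Sigma_g^{1/2}$ have the same nonzero eigenvalues.

Partition the units into groups $\mathcal G$ of size $L$, with one possibly smaller. Within each group, stack the vectors to form $\omega_{\mathcal G}$, $z_{\mathcal Gj}$ and $z_{\mathcal G}$. Let $H_{\mathcal G}$ be block diagonal with blocks $\Lambda_g'H\Lambda_g$.

Let $\mathcal V_{\mathcal G}$ be spanned by the eigenvectors of $H_{\mathcal G}$ whose eigenvalues have the chosen sign. Let $\Pi_{\mathcal G}$ be the orthogonal projector onto $\mathcal V_{\mathcal G}\cap\omega_{\mathcal G}^\perp$. The intersection removes at most one dimension, so

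$$
\Pi_{\mathcal G}\omega_{\mathcal G}=0,\qquad\operatorname{tr}(H_{\mathcal G}\Pi_{\mathcal G})=\pm\sum_{g\in\mathcal G}\tau^\pm(\Sigma_g)+O(1). \tag{9}
$$

Let $\mathcal C$ be generated by $\mathcal B$ and all the vectors $\Pi_{\mathcal G}z_{\mathcal Gj}$.

Call the cells of one group in one block a *rectangle*. The rectangles, together with their normal vectors, are independent given $\mathcal B$. They remain independent given $\mathcal C$, because the additional conditioning is on a separate function of each. The cells in the remainder are $\mathcal C$-measurable.

*Step 4: Conditional moments.* By (8), $Z_n$ is within $\varepsilon_L$ in $L^2$ of

$$
(Gn\sigma_n^2)^{-1/2}\sum_{\mathcal G}\omega_{\mathcal G}'z_{\mathcal G}.
$$

By (9), this variable is independent of $\mathcal C$. It is centered, and $\operatorname{Var}(Z_n)=1$. With $v=\operatorname{Var}(Z_n\mid\mathcal C)$, it follows that

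$$
E\big|E[Z_n\mid\mathcal C]\big|+E|v-1|\le\varepsilon_L . \tag{10}
$$

Next, $E[z_{\mathcal G}\mid\mathcal C]=\Pi_{\mathcal G}z_{\mathcal G}$. Write $y_g=E[\bar Y_g\mid\mathcal C]$. By (8) and the Cauchy–Schwarz inequality, $(T/G)\sum_gy_g'Hy_g$ is within $\varepsilon_L$ in $L^1$ of

$$
\frac1G\sum_{\mathcal G}z_{\mathcal G}'\Pi_{\mathcal G}H_{\mathcal G}\Pi_{\mathcal G}z_{\mathcal G}.
$$

This Gaussian quadratic form has variance $O(1/G)$. By (9), its mean is $\pm T\tau_n^\pm+O(1/L+1/G)$. Since $1/(T\sqrt G)=o(r_n)$,

$$
E\Big|\frac1G\sum_gy_g'Hy_g\mp\tau_n^\pm\Big|\le\varepsilon_Lr_n . \tag{11}
$$

*Step 5: Tilting.* From here on, $O(\cdot)$ bounds may depend on $L$ and $h$. For each rectangle $\mathcal R$, set

$$
Z_{\mathcal R}=\frac1{n\sigma_n}\sum_{i\in\mathcal R}(\psi_i-E[\psi_i\mid\mathcal C]),\qquad\text{and let}\qquad\mathcal L=\prod_{\mathcal R}(1+hZ_{\mathcal R}).
$$

Then $|Z_{\mathcal R}|=O(n^{-1/2})$ and $\sum_{\mathcal R}Z_{\mathcal R}=Z_n-E[Z_n\mid\mathcal C]$. So $\mathcal L>0$ for large $T$, and conditional independence gives $E[\mathcal L\mid\mathcal C]=1$.

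The density is a product, so the rectangles are independent under $Q$. Each has at most $L^2$ cells and spans $L$ periods. Thus $Q$ satisfies Assumption 2 with constants depending only on $L$.

Given $\mathcal C$, the sum $\sum_{\mathcal R}Z_{\mathcal R}^2$ has mean $v$ and variance $O(1/n)$. Expanding the logarithm,

$$
\log\mathcal L=h(Z_n-E[Z_n\mid\mathcal C])-h^2v/2+o_p(1). \tag{12}
$$

Conditional independence also gives the identity

$$
E_Q\bar\psi=\sigma_n(E[Z_n\mid\mathcal C]+hv). \tag{13}
$$

*Step 6: The parameter of $Q$.* Tilting changes the conditional mean of a bounded function of one cell by $O(n^{-1/2})$. By Jensen's inequality and Lemma 2(c),

$$
d(Q)\le E[\hat d\mid\mathcal C]+O(n^{-1/2})=O_p(T^{-2/5}),\qquad\lambda(Q)=O_p(n^{-1/2}).
$$

Hence Lemma 3 applies with probability tending to one. It gives Assumption 1 for $Q$, and the remainder in (3) is $o_p(r_n)$.

Also, $E_Q\bar Y_g=y_g+O(n^{-1/2})$ and $E\|y_g\|^2\le C/T$. Replacing $E_Q\bar Y_g$ by $y_g$ in (3) therefore costs $o_p(r_n)$. Combine (3) with (10)–(13), and choose $L$ large. Markov's inequality gives (4).

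Finally, suppose $h=0$ and $G/T\to\infty$. Use groups of one unit, and let $\Pi_{\mathcal G}$ project onto all of $\mathcal V_{\mathcal G}$. The units are then conditionally independent. The trace identity in (9) holds without error, so (11) still holds. In place of (10), use $E[\bar\psi\mid\mathcal C]=O_p(n^{-1/2})=o_p(r_n)$. ∎

### B.3 Proofs of lemmas

**Proof of Lemma 1.** The matrices between $0$ and $\Psi$ are $\Psi^{1/2}S\Psi^{1/2}$ with $0\preceq S\preceq I$. The trace against $H$ is linear in $S$. It is extreme at the projectors onto the positive and negative eigenspaces of $\Psi^{1/2}H\Psi^{1/2}$.

For the second claim, let $N=[\Psi^{1/2},\sqrt e\,I]$. Since $\Sigma\preceq NN'$, the matrix $N^\dagger\Sigma^{1/2}$ has norm at most one and $NN^\dagger\Sigma^{1/2}=\Sigma^{1/2}$, where $\dagger$ denotes the pseudoinverse. So $\Sigma^{1/2}=\Psi^{1/2}S_1+\sqrt e\,S_2$ with $\|S_1\|,\|S_2\|\le1$. The matrix

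$$
\Psi^{1/2}S_1S_1'\Psi^{1/2}=(\Sigma^{1/2}-\sqrt e\,S_2)(\Sigma^{1/2}-\sqrt e\,S_2)'
$$

lies between $0$ and $\Psi$, and is within $2\sqrt{e\|\Sigma\|}+e$ of $\Sigma$. Finally, $\|H\|_*=q$. ∎

**Proof of Lemma 2.** Part (a) follows from multilinearity and Assumption 2. The first bound in (b) follows from the bounded absolute row sums of the covariance matrix.

For the second bound, $\operatorname{Cov}(f_i\tilde f_j,f_k\tilde f_l)$ is a fourth cumulant plus two products of covariances. For fixed $(i,j)$, its absolute sum over $(k,l)$ is bounded. Now use $2|a_{ij}a_{kl}|\le a_{ij}^2+a_{kl}^2$.

For (c), the bound on $\hat\lambda$ follows from (b). Let $\hat m_g$ be the sample version of $m_g^P$. By (a) and the moment–cumulant formula, each derivative of $\hat m_g-m_g^P$ of order at most three has $2k$th moment $O(T^{-k})$ at each point. For $2k>p+q$, the Sobolev space $W^{3,2k}(\Theta\times\Gamma)$ embeds continuously in $C^2$. Hence $E\hat d^{\,2k}=O(GT^{-k})$. Take $k\ge5\bar c$. ∎

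**Proof of Lemma 3.** We first show that regular zeros are stable. Let $F$ have bounded $C^2$ norm and a $K$-regular zero $x_0$. Its Jacobian $A$ at $x_0$ satisfies $\|A^{-1}\|\le K$. Let $\|\tilde F-F\|_{C^1}\le\delta$.

For a small fixed radius $\rho\le1/(2K)$ and small $\delta\le\rho/(3K)$, the Jacobian of $\tilde F$ is within $1/(2K)$ of $A$ on the ball of radius $\rho$ about $x_0$. The map $x\mapsto x-A^{-1}\tilde F(x)$ is then a contraction of this ball into itself. So $\tilde F$ has a zero $\tilde x$, and $\|\tilde x-x_0\|\le K\|F(\tilde x)\|\le K\delta$.

Inside the ball, the Jacobian bound gives $\|\tilde F(x)\|\ge\|x-\tilde x\|/(2K)$. Outside it, the same inequality follows from $\|\tilde F(x)\|\ge\|x-x_0\|/K-\delta$. Thus $\tilde x$ is $2K$-regular.

Apply this to $u_g^P(\theta,\cdot)$ and $u_g^Q(\theta,\cdot)$ for every $g$ and $\theta$. Implicit differentiation shows that $\gamma_g^Q(\cdot)$ is Lipschitz, that $F^P$ has bounded $C^2$ norm, and that $\|F^Q-F^P\|_{C^1}\le Cd$. A second application gives Assumption 1 for $Q$, with $\|\theta(Q)-\theta(P)\|\le Cd$.

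Fix $\theta=\theta(P)$ and let $\delta_g=\gamma_g^Q(\theta)-\gamma_g=O(d)$. Expanding $u_g^Q(\theta,\gamma_g+\delta_g)=0$ gives $\delta_g=E_Q\bar\xi_g+O(d^2)$. Because $u_g^Q$ vanishes at this point,

$$
F^Q(\theta)=G^{-1}\sum_gE_Q\bar s_g(\gamma_g+\delta_g),
$$

where $\bar s_g$ is the time average of $s_{gt}$. By the definition of $D_g$, the derivative of $E_P\bar s_g$ vanishes at $\gamma_g$. The derivative of $E_Q\bar s_g$ there is thus $O(d)$. Taylor's theorem gives $\|F^Q(\theta)\|\le\lambda+Cd^2$ and

$$
-c'J^{-1}F^Q(\theta)=E_Q\bar\psi+\frac1G\sum_g\Big(\frac1T\sum_tE_Q\nabla\psi_{gt}(\gamma_g)+\tfrac12R_g\delta_g\Big)'\delta_g+O(d^3).
$$

Each summand equals $(E_Q\bar\eta_g)'(E_Q\bar\xi_g)+O(d^3)$.

Regularity gives $\|\theta(Q)-\theta\|\le2K\|F^Q(\theta)\|$, which yields the first two claims. Finally,

$$
0=F^Q(\theta(Q))=F^Q(\theta)+J(\theta(Q)-\theta)+O(d\,\|\theta(Q)-\theta\|),
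$$

which yields (3). ∎

**Proof of Lemma 4.** Work on the event that $\hat d$ is below a small constant, whose probability tends to one.

(a) By Lemma 3, the estimated parameters are within $O(\hat d)$ of their population values. So are the first two derivatives of $\hat m_g$ evaluated at the estimates. Hence $\hat Y_{gt}-Y_{gt}=O(\hat d)$ uniformly. Replacing $\hat Y$ by $Y$ changes each $\hat\Psi_g$ by $O(M\hat d)=O_p(T^{-1/15})$.

Now split $Y_{gt}$ into $\mu_{gt}$ and its centered part. Since $1-W_{tt'}\le|t-t'|/M$, Assumption 2 shows that the term quadratic in the centered part has mean $\Sigma_g+O(1/M)$. By Lemma 2(b), its standard deviation is $O(\sqrt{M/T})$. The cross terms have mean zero and standard deviation $O(M/\sqrt T)$. The remaining term is $\Psi_g-\Sigma_g$. Averaging over $g$ proves (a).

(b) Let $\pi_t=\sum_g\psi_{gt}$, $\pi^\circ=\pi-E\pi$, and $\tilde\sigma=\|W^{1/2}\pi\|/n$. Let $e$ be the unit vector in the direction of $W^{1/2}E\pi$, or zero if that vector vanishes. Projecting off $e$ gives

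$$
n^2\tilde\sigma^2\ge\pi^{\circ\prime}W\pi^\circ-(e'W^{1/2}\pi^\circ)^2,
$$

with equality if $E\pi=0$. By Assumption 2 and Lemma 2(b), the first term has mean $n^2\sigma(P)^2+O(n/M)$ and standard deviation $O(G\sqrt{MT})$. The subtracted term has mean $O(GM)$. All three errors are $O(nT^{-1/3})$. So (b) holds for $\tilde\sigma$, with error $O_p(T^{-1/6}n^{-1/2})$.

It remains to compare $\hat\sigma$ with $\tilde\sigma$. Put $\Delta_t=G^{-1}\sum_g(\hat\psi_{gt}-\psi_{gt})$. Since $\|W\|\le M$,

$$
|\hat\sigma-\tilde\sigma|\le\sqrt{M/T}\,\Big(T^{-1}\sum_t\Delta_t^2\Big)^{1/2}. \tag{14}
$$

Let $\rho_n=T^{-4/5}+n^{-1/2}$, so that $\hat d^2+\hat\lambda=O_p(\rho_n)$. Let $\nu_g$ collect $\gamma_g$ and the first derivatives of $m_g^P$ at $(\theta,\gamma_g)$. Lemma 3 and Taylor's theorem give, uniformly in $g$,

$$
\hat\theta-\theta=O_p(\rho_n),\qquad\hat\nu_g-\nu_g=\bar\zeta_g+O_p(\rho_n).
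$$

Here $\bar\zeta_g=O(\hat d)$ is a linear function of $\bar\xi_g$ and $\nabla(\hat m_g-m_g^P)(\theta,\gamma_g)$ with bounded nonrandom coefficients. It is therefore a time average of bounded centered functions of the $X_{gt}$.

The matrix $J$ is an average of smooth functions of the $\nu_g$. Linearizing and using Lemma 2(b) gives $\hat J-J=O_p(\rho_n)$. The score $\psi_{gt}$ is smooth in $(\theta,\nu_g,J)$, uniformly in $X_{gt}$. Hence, for bounded nonrandom functions $f_g$ and uniformly in $t$,

$$
\Delta_t=G^{-1}\sum_gf_g(X_{gt})'\bar\zeta_g+O_p(\rho_n).
$$

Split $f_g(X_{gt})$ into its mean and its centered part. This gives a linear form and a bilinear form, each with $O(n)$ coefficients of size $O(1/n)$. Both have standard deviation $O(n^{-1/2})$, and their means are $0$ and $O(1/T)$. So (14) is $O_p(T^{-1/3}\rho_n)$, which is negligible. ∎

**Proof of Lemma 5.** For $\sigma>0$, $\chi$ solves

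$$
\Phi\Big(\frac{B-\chi}\sigma\Big)+\Phi\Big(\frac{-B-\chi}\sigma\Big)=\alpha .
$$

The first term lies in $[\alpha/2,\alpha]$. This gives the bounds in (a), and continuity at $\sigma=0$. Implicit differentiation gives $\partial_B\chi=\tanh(B\chi/\sigma^2)\in[0,1]$. By homogeneity,

$$
\partial_\sigma\chi=\frac{\chi-B}\sigma+\frac B\sigma\Big(1-\tanh\frac{B\chi}{\sigma^2}\Big)\in[0,\,z_{1-\alpha/2}+1],
$$

because $\chi\ge B$ and $x(1-\tanh x^2)\le1$.

For (b), enlarge the interval to $[a-x,a+x]$ with $x=\chi-\epsilon\sigma\ge B$. The probability of a miss is

$$
\frac12\sum_{y\in\{x-B,\;x+B\}}\Pr\{|\sigma Z-a|>y\},
$$

with both terms counted when $B=0$. Each term is smallest at $a=0$. There the expression equals $\Pr\{|B+\sigma Z|>x\}$, which is at least $\alpha+\Phi(t)-\Phi(t-\epsilon)$ for $t=(\chi-B)/\sigma$. Since $0\le t-\epsilon\le t\le z_{1-\alpha/2}$, the claim follows. ∎

## References

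Abadie, A., S. Athey, G. Imbens and J. Wooldridge (2020). Sampling-based versus design-based uncertainty in regression analysis. *Econometrica* 88.

Armstrong, T. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Armstrong, T., M. Weidner and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. Working paper.

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112.

Dhaene, G. and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies* 82.

Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Driscoll, J. and A. Kraay (1998). Consistent covariance matrix estimation with spatially dependent panel data. *Review of Economics and Statistics* 80.

Fernández-Val, I. and J. Lee (2013). Panel data models with nonadditive unobserved heterogeneity: estimation and inference. *Quantitative Economics* 4.

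Fernández-Val, I. and M. Weidner (2018). Fixed effect estimation of large T panel data models. arXiv:1709.08980.

Galvao, A. and K. Kato (2014). Estimation and inference for linear panel data models under misspecification when both n and T are large. arXiv:1403.2085.

Gao, M. and P. Ding (2023). Causal inference in network experiments: regression-based analysis and design-based properties. arXiv:2309.07476.

Garg, S., C. Pabbaraju, K. Shiragur and G. Valiant (2023). Testing with non-identically distributed samples. arXiv:2311.11194.

Hahn, J. and G. Kuersteiner (2011). Bias reduction for dynamic nonlinear panel models with fixed effects. *Econometric Theory* 27.

Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72.

Harshaw, C., J. Middleton and F. Sävje (2021). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.

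Higgins, A. (2026). Jackknife inference for fixed effects models. arXiv:2602.21903.

Newey, W. and K. West (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. *Econometrica* 55.

Neyman, J. and E. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica* 49.

Tamura, W. (2018). Bayesian persuasion with quadratic preferences. Working paper.

Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.
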